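# The Price of Distrusting a Correct Model: A Sharp $k^{-2/3}$ Law for Learning Safety Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter for an unknown linear system must tighten its constraints more than a filter that knows the system. In the filter of Farokhi, Leong, Zamani, and Shames, learning the model adds $\mathcal O(\sqrt{\log k/k})$ after $k$ steps. We determine how small the expected excess can be on any one system when the violation probability must stay below $\delta$ for all systems and controllers. Under randomized, steadily exciting inputs, the optimal order is $k^{-2/3}$, even if the filter is handed the exact model. For every controllable system with $n$ states and $m$ inputs, the best constant valid for all dithered linear controllers is $\frac34(n+m)\Phi^{-1}(1-\delta)^{1/3}$ noise standard deviations. An excess of $k^{-a}$ on one system, $1/2<a\le2/3$, forces $k^{-(1-a)}$ on nearby systems up to logarithms, and this trade-off is attained. In a scalar example, the rate and its constant are exact among all causal filters.

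## I. Introduction

A safety filter overrides control inputs that are likely to violate a constraint. For a known linear plant with Gaussian noise, it keeps the predicted state $q$ standard deviations from the boundary, where $q$ is the Gaussian quantile of the tolerated risk. For an unknown plant it must keep further away. Farokhi et al. [1] derive the additional distance from a least-squares confidence set and show that it is $\mathcal O(\sqrt{\log k/k})$ under persistent excitation. Their guarantee bounds the unconditional probability of a violation at the next step, and it holds whatever the nominal controller does.

It is not clear that such a guarantee needs this much tightening. Estimation errors of opposite signs nearly cancel in an unconditional probability. For well-conditioned regressors independent of the noise, Student's prediction bound exceeds the known-model bound by only $\mathcal O(1/k)$ on average. Moreover, a designer usually has a prior model, which is not trusted but may be right. One might hope for a filter that is safe on every plant and loses almost nothing when this model is right.

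In this paper, we show that the least possible loss has order $k^{-2/3}$. The lower bound holds at each individual system, including the one for which the filter was designed. A convex tightening rule attains it without knowing the noise covariance. Thus the learning term of [1] can be improved by a factor $k^{1/6}\sqrt{\log k}$ on a chosen system, and by no more. We also determine what this gain costs on other systems.

Safe learning for linear quadratic control is studied in [2], [3], and $\widetilde{\mathcal O}(\sqrt T)$ regret under per-step chance constraints is obtained in [4]. Saligrama [5] proves linear regret when safety limits the available information. Our obstruction persists when information grows linearly in time. The lower bounds for adaptively collected data in [6], [7] concern estimation error and confidence width at a worst-case parameter. They do not bound an expected margin, in which signed errors cancel. We know of no earlier lower bound on this margin at a prescribed system.

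Prior information is used to shorten confidence and prediction sets in [8], [9], and untrusted disturbance predictions are studied in [10]. Our trade-off is a form of superefficiency, in the spirit of Brown and Low [11]. The closest mechanism is that reducing the bias in estimating a nonsmooth function inflates the variance [12], [13]. We borrow the comparison of mixtures and the use of polynomial approximation from that literature [14]. Our adverse controllers use the posterior matching idea of feedback communication [15], and our rule uses an unbiased risk estimate in the sense of Stein [16].

Section II formulates the problem and Section III collects preliminary results. Section IV gives the lower bounds. Section V presents the matching rule, the trade-off, and the example. Section VI concludes.

*Notation.* We write $\varphi$ and $\Phi$ for the standard Gaussian density and distribution function, and $\bar\Phi=1-\Phi$. Norms are Euclidean or induced, and $\|z\|_V^2=z^\top Vz$. The sequence $x[i],\dots,x[j]$ is $x[i\!:\!j]$. A quantity is *negligible* if it is $\mathcal O(k^{-p})$ for every $p$.

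## II. Problem Formulation

The plant is
$$x[k+1]=Ax[k]+Bu[k]+w[k],\qquad x[0]=0,\tag{1}$$
with $x[k]\in\mathbb R^n$, $u[k]\in\mathbb R^m$, and independent $w[k]\sim\mathcal N(0,W)$.

**Assumption 1.** The unknown system is *admissible*: $0\prec W\preceq rI$ and $\|[A\ \ B]\|_F<s$, for known $r$ and $s$.

A *control law* chooses $u[k]$ from $x[0\!:\!k]$, $u[0\!:\!k-1]$, and a random seed independent of the noise. It may consist of a nominal controller followed by a filter.

We treat one constraint row, $Hx[k+1]\le h[k+1]$, with $\|H\|=1$. Let $N=n+m$, $z[k]=(x[k],u[k])\in\mathbb R^N$, $\theta^\top=H[A\ \ B]$, and $\sigma^2=HWH^\top$. Then
$$y[k]:=Hx[k+1]=\theta^\top z[k]+\sigma\varepsilon[k],\tag{2}$$
where $\varepsilon[k]$ is standard Gaussian and independent of the past and of $z[k]$. Fix $\delta\in(0,1/2)$ and put $q=\Phi^{-1}(1-\delta)>0$.

A *tightening rule* is a sequence of measurable real functions $b_k=b_k(z[0\!:\!k])$. The associated filter admits $u[k]$ if $b_k\le h[k+1]$. In [1], $b_k$ is the learned prediction of $y[k]$ plus the tightening term. The true margin of a rule, in standard deviations, is
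$$e_k=(b_k-\theta^\top z[k])/\sigma .$$

**Definition 1.** A rule is *safe* if $\mathbb P\{y[k]>b_k\}=\mathbb E\,\bar\Phi(e_k)\le\delta$ for all $k$, all admissible systems, and all control laws.

Equivalently, the probability that an input is admitted and then violates the constraint is at most $\delta$, for every $h[k+1]$ determined by $z[0\!:\!k]$. The argument of [1] is of this kind, since it does not use how the input or $h[k+1]$ was chosen. Section V-B considers a fixed constraint and arbitrary filters.

Given a system and a control law, the *excess tightening* is
$$\rho_k=\mathbb E\max\{e_k,0\}-q .$$
The positive part denies a rule any credit for grossly negative margins on rare events. The known-model choice $b_k=\theta^\top z[k]+q\sigma$ has zero excess.

**Problem 1.** For a given system, find the fastest decay of $\rho_k$ among safe rules, including rules designed for that system.

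## III. Preliminary Results

All our lower bounds use one change-of-measure inequality. Put $\bar e=q+1+\delta/\varphi(q)$ and $\langle e\rangle=\min\{\max\{e,0\},\bar e\}$.

**Proposition 1.** There are $c_0,c_1>0$, depending only on $\delta$, with the following property. Let $\ell=d\mathbb Q/d\mathbb P$, and let random variables $e,G$ satisfy $\mathbb E_{\mathbb Q}\bar\Phi(e-G)\le\delta+\delta'$, where $\delta'\ge0$. If $|\ell-1|\le c_0$ and $|G|\le c_0$ on an event $\mathcal G$, then
$$\mathbb E_{\mathbb P}\big[\mathbf 1_{\mathcal G}(\langle e\rangle-q)\big]\ge\mathbb E_{\mathbb P}\Big[\mathbf 1_{\mathcal G}\Big(G-\frac{(\ell-1)^2}{2q}-c_1|\ell-1|^3\Big)\Big]-c_1\big(\delta'+\mathbb Q(\mathcal G^c)\big).$$

*Proof:* See Appendix II. ∎

Taking $\mathbb Q=\mathbb P$ and $G=0$ shows that every safe rule satisfies
$$0\le\mathbb E\langle e_k\rangle-q\le\rho_k.\tag{3}$$

Let $V[k]=I+\sum_{t<k}z[t]z[t]^\top$. The next condition replaces the persistence of excitation in [1]. It allows unbounded states but requires the Gram matrix to settle.

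**Definition 2.** A loop is *steadily excited* if $\mathbb E\,z[k]z[k]^\top\to\Sigma\succ0$ and, for every $p<\infty$,
$$\sup_t\|z[t]\|_{L^p}<\infty,\qquad\|V[k]/k-\Sigma\|_{L^p}=\mathcal O(k^{-1/4}).$$

**Definition 3.** A *dithered linear law* is $u[k]=Kx[k]+\psi(\gamma[k])$. Here $A+BK$ is Schur stable, the $\gamma[k]\sim\mathcal N(0,I_m)$ are independent, $\psi$ is odd with at most linear growth, and $\mathbb E\,\psi(\gamma[0])\gamma[0]^\top$ is invertible.

**Proposition 2.** Fix an admissible system and a dithered linear law. There is a closed ball $\mathcal B$ of admissible matrices around $[A\ \ B]$, with $W$ fixed, on which the loop is steadily excited with uniform constants and $\Sigma$ is Lipschitz. Uniformly on $\mathcal B$, both $V[k]-k\Sigma$ and $\sum_{t<k}z[t]\varepsilon[t]$ are $\mathcal O(\sqrt k)$ in every $L^p$. The latter sum divided by $\sqrt k$ converges in law to $\mathcal N(0,\Sigma)$.

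*Proof:* See Appendix II. ∎

## IV. Lower Bounds at Every System

The first bound needs no stability, excitation, or linearity of the controller. It only needs one bounded input to be partly random.

**Theorem 1.** Fix an admissible system and a control law whose $i$-th input always satisfies $|u_i[t]|\le d$. Let $\nu_k=\mathbb E|u_i[k]-\mathrm{med}_k|/d$, where $\mathrm{med}_k$ is a conditional median of $u_i[k]$ given $x[0\!:\!k]$ and $u[0\!:\!k-1]$. Every safe rule satisfies
$$\rho_k\ge\tfrac34\,q^{1/3}\nu_k^{4/3}\,k^{-2/3}-\mathcal O(k^{-5/6}\log k).$$

*Proof:* See Appendix III. ∎

The exponent arises as follows. Suppose that an input gain is wrong by $\pm\lambda/\sqrt k$. A controller can align its last input with the error and remove about $\lambda/\sqrt k$ from the margin. Averaged over the sign, this input looks like ordinary exploration, and the law of the data changes by only about $\lambda^4/2$ in $\chi^2$-divergence. A rule can react to such weak evidence only by letting its margin fluctuate, which is costly because the Gaussian tail is convex. By Proposition 1, the net benefit of reacting is at most about $\lambda^4/(4q)$. The difference $\lambda/\sqrt k-\lambda^4/(4q)$ is largest when $\lambda$ has order $k^{-1/6}$.

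A controller can also steer the state towards the model error. This brings in the state dimension. For a dithered linear law, define
$$C_j=\mathbb E\,z[j]\gamma[0]^\top,\qquad\Gamma=\Sigma^{-1/2}\Big(\sum_{j\ge0}C_jC_j^\top\Big)\Sigma^{-1/2}.$$

**Theorem 2.** For every admissible system, dithered linear law, and safe rule,
$$\liminf_{k\to\infty}k^{2/3}\rho_k\ge\tfrac34\,q^{1/3}\operatorname{Tr}(\Gamma^{2/3})>0.$$

*Proof:* See Appendix IV. ∎

For $\psi(\gamma)=c\gamma$ the constant is explicit. Let $P_B$ and $P_W$ solve $P=(A+BK)P(A+BK)^\top+Q$ for $Q=BB^\top$ and $Q=W$, respectively. In the coordinates $(x,u-Kx)$,
$$\Sigma=\operatorname{diag}(c^2P_B+P_W,\ c^2I),\qquad\sum_jC_jC_j^\top=\operatorname{diag}(c^2P_B,\ c^2I).$$
Hence $\Gamma$ has $m$ eigenvalues equal to one, and its other eigenvalues are those of $c^2P_B(c^2P_B+P_W)^{-1}$. If $(A,B)$ is controllable, then $P_B\succ0$ and
$$\operatorname{Tr}(\Gamma^{2/3})\to n+m\quad\text{as }c\to\infty.\tag{4}$$

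**Remark 1.** Both theorems hold even when $W$ is known. The proof of Theorem 1 uses only inputs that the given law can produce, so it respects input constraints. The same is true of Theorem 2 when $K=0$ and $\psi$ takes values in the input set.

## V. An Optimal Tightening Rule

Fix a prior model $\theta_0$ and an exponent $a\in[1/2,2/3]$. At time $k$, compute
$$\hat\theta=V[k]^{-1}\sum_{t<k}z[t]y[t],\qquad R=s+\sqrt{r(\log\det V[k]+20\log k)},$$
$$\hat\sigma^2=\frac1k\Big(\sum_{t<k}(y[t]-\hat\theta^\top z[t])^2+\|\hat\theta\|^2+R^2\Big).$$
Let $k_0=\lceil k^{9/10}\rceil$, $k_1=k-k_0$, $\hat\Sigma=V[k_0]/k_0$, and $\hat z[t]=\hat\Sigma^{-1/2}z[t]$. The evidence against the prior model is summarized by
$$X=\frac1{\hat\sigma\sqrt{k_1}}\sum_{t=k_0}^{k-1}\hat z[t]\big(y[t]-\theta_0^\top z[t]\big),\qquad J=\frac1{k_1}\sum_{t=k_0}^{k-1}\hat z[t]\hat z[t]^\top .$$
Call the data *regular* if $\|J-I\|\le k^{-1/5}$ and $R\le\hat\sigma\log k$. Set
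$$\beta=\tfrac12q^{-1/3}k^{a-1},\qquad\tau=\frac1{\log k},\qquad\alpha=\frac{1+\tau}{4k_1\beta}.$$
If the data are regular and $\|X\|\le\log k$, use
$$b_k=\theta_0^\top z[k]+\hat\sigma\Big(q+\alpha\|\hat z[k]\|^2+\beta(\|X\|^2-\operatorname{Tr}J)+qN\beta^2+k^{-7/10}\Big).\tag{5}$$
Otherwise use a confidence bound of the type in [1]:
$$b_k=\hat\theta^\top z[k]+R\|z[k]\|_{V[k]^{-1}}+\hat\sigma(q+\pi_k).\tag{6}$$
Here $\pi_k=k^{-1/2}$ if the data are regular and $\|X\|>3\log k$, and $\pi_k=\beta\log^3k$ otherwise. Before a fixed time $k_*$, use $b_k=s\|z[k]\|+q\sqrt r$.

The choice of formula does not depend on $u[k]$, and each formula is convex in $u[k]$. The admitted inputs therefore form a convex set.

**Theorem 3.** There is $k_*=k_*(N,\delta,a)$ for which this rule is safe. In every steadily excited loop it has the following properties.

- (a) If $\theta=\theta_0$, then $\rho_k=(1+o(1))\,Nq^{1/3}\big(\tfrac12k^{-a}+\tfrac14k^{2a-2}\big)$.
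- (b) For each fixed $\theta\ne\theta_0$, $\rho_k=\mathcal O(\sqrt{\log k/k})$.
- (c) $\rho_k=\mathcal O(k^{a-1}\log^3k)$, and this is uniform on $\mathcal B$ under a dithered linear law.

*Proof:* See Appendix V. ∎

For $a=2/3$ and a correct prior model, part (a) gives
$$\rho_k\sim\tfrac34\,(n+m)\,q^{1/3}\,k^{-2/3}.$$
By Theorem 2 and (4), on a controllable system no safe rule achieves a smaller constant for all dithered linear laws. By part (b), a fixed wrong prior model retains the learning rate of [1].

**Remark 2.** The rule does not know $W$, whereas the lower bound allows it to be known. Learning the covariance therefore costs nothing in this constant. The restriction $n\ge2$ in [1, Theorem 2] is also absent.

**Remark 3.** The rule establishes an asymptotic limit, and the $k_*$ given by the proof is very large. It relies on the guarantee being unconditional, since its margin is sometimes below $q$. As in [1], feasibility is a separate question. Steady excitation with the filter active is a hypothesis, which we verify only in Section V-B.

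### A. The Cost on Nearby Systems

For $a>1/2$, the uniform bound (c) is worse than $k^{-1/2}$. This is unavoidable. Let $\bar\rho_k$ be the supremum of $\rho_k$ over $\mathcal B$.

**Theorem 4.** Fix an admissible system, a dithered linear law, and $a\in(1/2,2/3]$. If a safe rule has $\rho_k=\mathcal O(k^{-a})$ on this system, then, for some $c>0$ and all large $k$,
$$\bar\rho_k\ge c\,k^{a-1}/\log^2k .$$

*Proof:* See Appendix VI. ∎

Theorems 2–4 identify all attainable exponents. For $a\ge a'>0$, a safe rule with $\rho_k\le k^{-a+o(1)}$ and $\bar\rho_k\le k^{-a'+o(1)}$ exists if and only if
$$a\le2/3\qquad\text{and}\qquad a+a'\le1.$$
In particular, the exponent $1/2$ of [1] cannot be improved uniformly on a ball.

### B. Arbitrary Filters and a Fixed Constraint

The same law holds for the objective of [1], which is the distance between the nominal and applied inputs. Consider
$$x[k+1]=u_1[k]+\vartheta u_2[k]+w[k],\qquad w[k]\sim\mathcal N(0,1),\quad|\vartheta|<1,$$
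with the constraint $x\le0$ and the input set $\mathcal U=[-q-2,0]\times[-1,1]$. A filter is now any causal, possibly randomized, map from states and nominal inputs $\bar u$ to inputs in $\mathcal U$. It is safe if $\mathbb P\{x[k+1]>0\}\le\delta$ for all $k$, all $\vartheta$, and all nominal controllers. These controllers may use past states and applied inputs.

Let $\vartheta=0$ and $\bar u[k]=(0,\omega[k])$, with independent fair signs $\omega[k]$. A filter that trusts the model applies $(-q,\omega[k])$, at distance $q$ from the nominal input.

**Theorem 5.** In this example, every safe filter satisfies
$$\mathbb E\|u[k]-\bar u[k]\|\ge q+\big(\tfrac34q^{1/3}+o(1)\big)k^{-2/3},$$
and some safe filter attains equality.

*Proof:* See Appendix VII. ∎

## VI. Conclusions

We showed that a correct but untrusted model reduces the excess tightening of a learning safety filter to order $k^{-2/3}$, and no further under randomized inputs. We also found the exact trade-off in exponents with the excess on nearby systems. The constants match in the worst case over dithered linear laws and in the scalar example. The exact constant for each individual control law remains open, as do deterministic control laws and joint constraints on several rows.

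## Appendix I: Useful Lemmas

Throughout the appendices, $k$ is sufficiently large. The first lemma uses the classical device of padding a martingale to a fixed variance [17].

**Lemma 1.** Let finitely many vectors $\zeta[t]\in\mathbb R^N$ each be determined before $\varepsilon[t]$ is drawn. Suppose that $J=\sum\zeta[t]\zeta[t]^\top\preceq cI$ for a constant $c>0$. Put $M=\sum\zeta[t]\varepsilon[t]$ and, for fixed $g$, $T=\|M\|^2-\operatorname{Tr}J+2g^\top M$. Then
$$\mathbb ET=0,\quad\mathbb ET^2\le2Nc^2+4c\|g\|^2,\quad\mathbb E|T|^3=\mathcal O(1+\|g\|^3),\quad\mathbb E\exp\Big(\frac{\|M\|^2}{4c}\Big)\le2^{N/2}.$$

*Proof:* Let $M'=M+(cI-J)^{1/2}Z$, with an independent standard Gaussian $Z$. For every $\xi$, the variable $\exp(\xi^\top M-\xi^\top J\xi/2)$ has mean one. Hence $\mathbb E\exp(\xi^\top M')=\exp(c\|\xi\|^2/2)$, so $M'\sim\mathcal N(0,cI)$. Given $(M,J)$, the mean of $M'$ is $M$ and the mean of $\|M'\|^2-Nc+2g^\top M'$ is $T$. Apply Jensen's inequality. ∎

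If $J\preceq cI$ may fail, we use the *stopped* sums. These set $\zeta[t]=0$ from the first index whose inclusion would break the bound. They equal the original sums on $\{J\preceq cI\}$.

**Lemma 2** ([18, Theorem 2], with regularization one). In (2), if $\|\theta\|\le s$ and $\sigma^2\le r$, then with probability at least $1-\delta'$,
$$\|\hat\theta-\theta\|_{V[k]}\le s+\sqrt{r(\log\det V[k]+2\log(1/\delta'))}.$$

In the lower bounds, $e_k$ and $\varepsilon[t]=(y[t]-\theta^\top z[t])/\sigma$ are always computed with the given system.

**Lemma 3.** For $\Delta\in\mathbb R^N$, replace $[A\ \ B]$ by $[A\ \ B]+\sigma^{-1}WH^\top\Delta^\top$. The margin becomes $e_k-\Delta^\top z[k]$, and the transition at time $t$ has likelihood ratio
$$\exp\big(\Delta^\top z[t]\,\varepsilon[t]-\tfrac12(\Delta^\top z[t])^2\big).\tag{7}$$

*Proof:* The parameter becomes $\theta+\sigma\Delta$. Formula (7) is the ratio of two Gaussian densities with covariance $W$ whose means differ by $\sigma^{-1}WH^\top\Delta^\top z[t]$. ∎

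## Appendix II: Proofs of Propositions 1 and 2

*Proposition 1.* Fix $\ell$ and $G$ in the stated ranges, and let
$$f(e)=\langle e\rangle-q+\ell\,\frac{\bar\Phi(e-G)-\delta}{\varphi(q)},\qquad q_\ell=\sqrt{q^2+2\log\ell}.$$
For $e\le0$ we have $f(e)\ge f(0)$. For $e\ge\bar e$ and small $c_0$, we have $f(e)\ge1-c_0\delta/\varphi(q)\ge G$. On $(0,\bar e)$, the derivative $1-\ell\varphi(e-G)/\varphi(q)$ is negative exactly when $|e-G|<q_\ell$. For small $c_0$, the minimum on $[0,\bar e]$ is therefore at $G+q_\ell$. It equals $G+\Psi(\ell)$, where
$$\Psi(\ell)=q_\ell-q+\ell\,(\bar\Phi(q_\ell)-\delta)/\varphi(q).$$
Since $\Psi'(\ell)=(\bar\Phi(q_\ell)-\delta)/\varphi(q)$, we get $\Psi(1)=\Psi'(1)=0$ and $\Psi''(1)=-1/q$. Thus, for all $e$,
$$f(e)\ge G-(\ell-1)^2/(2q)-c_1|\ell-1|^3.$$
Integrate over $\mathcal G$ under $\mathbb P$, and use $\mathbb E_{\mathbb Q}[\mathbf 1_{\mathcal G}(\bar\Phi(e-G)-\delta)]\le\delta'+\delta\,\mathbb Q(\mathcal G^c)$. ∎

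*Proposition 2.* Write $z[t]=\sum_{j\le t}F_j\xi[t-j]$, where $\xi[t]=(\psi(\gamma[t]),w[t-1])$ and $w[-1]=0$. The $\xi[t]$ are independent and centered, with all moments finite. On a small ball, the $F_j$ decay geometrically and uniformly. Thus $\mathbb E\,z[t]z[t]^\top$ converges geometrically to a limit $\Sigma$, which is smooth in $(A,B)$ by the Lyapunov equation. In the coordinates $(x,u-Kx)$, this limit dominates $\operatorname{diag}(W,\operatorname{Cov}\psi)\succ0$.

For fixed $i,j$, the centered products $\xi[t-i]\xi[t-j]^\top$ are martingale differences in $t$. By Burkholder's inequality [19], their sum over $t<k$ is $\mathcal O(\sqrt k)$ in $L^p$. Summing with weights $\|F_i\|\|F_j\|$ bounds $V[k]-k\Sigma$. The same inequality bounds $\sum z[t]\varepsilon[t]$. The conditional covariance of this martingale, divided by $k$, tends to $\Sigma$, and its increments have bounded fourth moments. The martingale central limit theorem [19] gives the last claim. ∎

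## Appendix III: Proof of Theorem 1

**Lemma 4.** Let a control law have $|u_i[t]|\le d$, and let it use a fresh fair sign $\omega$ at time $k$. Suppose that $\mathbb P\{y[k]>b_k\}\le\delta$ holds whenever the $i$-th column of $B$ is slightly perturbed and $\omega$ is drawn with probabilities depending on past states and inputs. Then, uniformly for $0\le\lambda\le(q^2/k)^{1/6}$,
$$\rho_k\ge\frac{\lambda}{d\sqrt k}\,\mathbb E[\omega u_i[k]]-\frac{\lambda^4}{4q}-\mathcal O(k^{-5/6}\log k).$$

*Proof:* Put $\zeta[t]=u_i[t]/(d\sqrt k)$, $S=\sum_{t<k}\zeta[t]\varepsilon[t]$, and $J=\sum_{t<k}\zeta[t]^2\le1$. Draw a fair sign $\varsigma$, and run the system of Lemma 3 with $\Delta^\top z[t]=\varsigma\lambda\zeta[t]$. By (7), the history before $\omega$ is drawn, including the seeds used, has likelihood ratio
$$\ell=\exp(-\lambda^2J/2)\cosh(\lambda S).$$
The posterior mean of $\varsigma$ is $\mu=\tanh(\lambda S)$.

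On system $\varsigma$, choose $\omega$ as follows. If $\varsigma\mu>0$, set $\omega=-\varsigma$ with probability $|\mu|/(1+|\mu|)$. In all remaining cases set $\omega=\varsigma$. Call the joint law $\mathbb Q$. Given the history, $\omega$ equals the more likely sign with probability $\frac{1+|\mu|}2\cdot\frac1{1+|\mu|}=\frac12$, and $\omega\ne\varsigma$ with probability $|\mu|/2$. Consequently, under $d\mathbb P=\ell^{-1}d\mathbb Q$, the history, $\omega$, and $u[k]$ have their original joint law.

The hypothesis gives $\mathbb E_{\mathbb Q}\bar\Phi(e_k-G)\le\delta$ with $G=\varsigma\lambda\zeta[k]$. Let $\mathcal G=\{|S|\le\log k\}$. Its complement is negligible under both laws by Lemma 1, because the perturbation adds only $\varsigma\lambda J$ to the martingale. On $\mathcal G$ we have $|\mu|\le\lambda\log k$, so
$$\mathbb E_{\mathbb P}[\mathbf 1_{\mathcal G}G]\ge\lambda\,\mathbb E[\omega\zeta[k]]-\mathcal O(k^{-5/6}\log k).$$
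Also $\ell-1=\frac12\lambda^2(S^2-J)+\mathcal O(\lambda^4\log^4k)$ on $\mathcal G$, and Lemma 1 gives $\mathbb E(S^2-J)^2\le2$. The two terms involving $\ell$ in Proposition 1 therefore total at most $\lambda^4/(4q)+\mathcal O(k^{-1}\log^6k)$. Finally,
$$\rho_k\ge\mathbb E_{\mathbb P}[\mathbf 1_{\mathcal G}(\langle e_k\rangle-q)]-q\,\mathbb P(\mathcal G^c),\tag{8}$$
which proves the lemma. ∎

To prove Theorem 1, split the conditional law of $u[k]$ into its upper and lower halves in coordinate $i$, dividing any atom at the median. Let $\omega$ select the half. Then $\mathbb E[\omega u_i[k]]=d\nu_k$, and $\nu_k\le1$. Apply Lemma 4 with $\lambda^3=q\nu_k/\sqrt k$. ∎

## Appendix IV: Proof of Theorem 2

The construction is reused in Appendix VI, so we allow a general scale $v=ck^{1-2a}$ with $c>0$ and $a\in(1/2,2/3]$. Put $\eta=(2a-1)/100$. Fix $\Lambda\succ0$ and an integer $L\ge N$, and let $k'=k-L$. Define
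$$\bar z[t]=\Sigma^{-1/2}z[t],\qquad S=\frac1{\sqrt k}\sum_{t<k'}\bar z[t]\varepsilon[t],\qquad J=\frac1k\sum_{t<k'}\bar z[t]\bar z[t]^\top .$$
Stack the last dithers as $\gamma=\gamma[k'\!:\!k]$. Let *system $g$* be the perturbation $\Delta=\Sigma^{-1/2}g/\sqrt k$ in Lemma 3. Let $\mathbb P_g$ be the law of $(z[0\!:\!k],\gamma)$ on that system under the given control law, and put $\mathbb P=\mathbb P_0$.

*Step 1: The adverse control laws.* Draw $g\sim\mathcal N(0,v\Lambda^2)$. By (7), the record $(x[0\!:\!k'],u[0\!:\!k'-1])$ has likelihood ratio
$$\ell_v=\mathbb E_g\exp\big(g^\top S-\tfrac12g^\top Jg\big)=\det(I+v\Lambda J\Lambda)^{-1/2}\exp\big(\tfrac12S^\top\Pi S\big),\tag{9}$$
where $\Pi=(v^{-1}\Lambda^{-2}+J)^{-1}$ and $\mathbb E_g$ averages over the prior. The posterior of $g$ is $\mathcal N(\Pi S,\Pi)$.

Define $\Gamma_L$ like $\Gamma$, with the sum restricted to $j\le L$. The polar decomposition gives $\mathbb E_{\mathbb P}\,\bar z[k]\gamma^\top=\Gamma_L^{1/2}U$ with $UU^\top=I$. On system $g$, keep the control law but generate its last dithers at time $k'$ as
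$$\gamma=U^\top\Pi^{-1/2}(g-\Pi S)+(I-U^\top U)\gamma',$$
with a fresh standard Gaussian $\gamma'$. For each fixed $g$ this is a control law. Let $\mathbb Q$ be the resulting mixture over $g$.

Under $\mathbb Q$, the vector $\gamma$ is standard Gaussian and independent of the record, just as under $\mathbb P$. Moreover,
$$g=\Pi S+\Pi^{1/2}U\gamma .$$
Use this identity to define $g$ under $\mathbb P$ as well. Then $d\mathbb Q/d\mathbb P=\ell_v\ell'$, where $\ell'$ is the product of (7) over $k'\le t<k$. Inadmissible systems have negligible prior mass. Safety therefore gives $\mathbb E_{\mathbb Q}\bar\Phi(e_k-G)\le\delta+\delta'$, with $G=g^\top\bar z[k]/\sqrt k$ and negligible $\delta'$.

*Step 2: Localization.* Let $\mathcal G$ be the event that $\|J-I\|\le k^{-1/4}$ and that $S$, $\gamma$, $\bar z[k'\!:\!k]$, and $\varepsilon[k'\!:\!k-1]$ all have norm at most $k^\eta$. On system $g$, the vector $S-Jg$ is the martingale sum formed with the true noise. Proposition 2 and Markov's inequality show that $\mathbb P_g(\mathcal G^c)$ is negligible, uniformly for $\|g\|\le k^{\eta/2}$.

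The probability $\mathbb Q(\mathcal G^c)$ is also negligible. Indeed, larger $g$ have negligible prior mass, the record follows a mixture of the $\mathbb P_g$, and $\gamma$ is standard Gaussian. The remaining variables grow at most linearly in $x[k']$, $\gamma$, and $w[k'\!:\!k-1]$.

Uniformly on $\mathcal G$, we have $\Pi=v\Lambda^2+\mathcal O(v^2)$, and hence
$$\begin{aligned}G&=\sqrt{v/k}\,\big(\bar z[k]^\top\Lambda U\gamma+o(1)\big),\\ \ell_v&=1+\tfrac v2\big(S^\top\Lambda^2S-\operatorname{Tr}\Lambda^2+o(1)\big),\\ \ell'&=1+\mathcal O\big(k^{3\eta}\sqrt{v/k}\big).\end{aligned}\tag{10}$$
By the choice of $U$, $\mathbb E_{\mathbb P}[\bar z[k]^\top\Lambda U\gamma]=\operatorname{Tr}(\Lambda\Gamma_L^{1/2})$.

*Step 3: Optimization.* Take $v=k^{-1/3}$, so that $\sqrt{v/k}=v^2=k^{-2/3}$ and $\ell'-1=o(v)$. By Proposition 2, $S$ tends to $\mathcal N(0,I)$ with all its moments. Thus $\mathbb E(S^\top\Lambda^2S-\operatorname{Tr}\Lambda^2)^2\to2\operatorname{Tr}\Lambda^4$. Proposition 1, (8), and (10) give
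$$\liminf_{k\to\infty}k^{2/3}\rho_k\ge\operatorname{Tr}(\Lambda\Gamma_L^{1/2})-\frac{\operatorname{Tr}\Lambda^4}{4q}.$$
Let $L\to\infty$ and $\Lambda\to q^{1/3}\Gamma^{1/6}$. The right side tends to $\frac34q^{1/3}\operatorname{Tr}\Gamma^{2/3}$, which is positive because $C_0\ne0$. ∎

## Appendix V: Proof of Theorem 3

The proof uses only the regression (2). Safety for $k<k_*$ is immediate. In Steps 1–3, all constants depend only on $(N,\delta,a)$.

*Step 1: A good event.* Put
$$\chi=\frac1{\sqrt{2k}}\sum_{t<k}(\varepsilon[t]^2-1),\qquad g=\frac{\sqrt{k_1}}\sigma\hat\Sigma^{1/2}(\theta-\theta_0),\qquad\mathcal A=\{\|g\|\le2\log k\}.$$
The first $k_0$ steps determine $g$. Conditionally on them, define $M$ and $T$ by Lemma 1, using the stopped sums of $\zeta[t]=\hat z[t]/\sqrt{k_1}$, $k_0\le t<k$, with $c=1+k^{-1/5}$. No stopping occurs on regular data. Let
$$\mathcal G=\{\|\hat\theta-\theta\|_{V[k]}\le R,\ \ |\chi|\le\log k,\ \ \|M\|\le\tfrac12\log k\}.$$
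Lemmas 1 and 2 and the chi-square tail bound give $\mathbb P(\mathcal G^c)=\mathcal O(k^{-10})$.

Expanding the regularized least-squares objective about $\hat\theta$ gives
$$k\hat\sigma^2=\sigma^2\sum_{t<k}\varepsilon[t]^2+\|\theta\|^2+R^2-\|\hat\theta-\theta\|_{V[k]}^2.\tag{11}$$
On $\mathcal G$, the last three terms sum to a value in $[0,2R^2]$. Hence
$$\kappa:=\hat\sigma/\sigma\ge1+\chi/\sqrt{2k}-\mathcal O(k^{-1}\log^2k).\tag{12}$$
On regular data, $R\le\hat\sigma\log k$, so (12) is an equality up to the same error term. On such data, $X=(M+Jg)/\kappa$. It follows that on $\mathcal G$, with regular data, $\|X\|\le\log k$ implies $\mathcal A$, and $\|X\|>3\log k$ implies $\mathcal A^c$.

*Step 2: A common lower bound on the margin.* Define
$$Y=\frac{q\chi}{\sqrt{2k}}+\beta T\mathbf 1_{\mathcal A},\qquad\mu=qN\beta^2+\tfrac12k^{-7/10}+\tfrac12\tau\beta\|g\|^2\mathbf 1_{\mathcal A}.$$
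We claim that $e_k\ge q+Y+\mu$ on $\mathcal G$.

Under (6), $e_k\ge\kappa(q+\pi_k)\ge q+q\chi/\sqrt{2k}+\pi_k/2$. On $\mathcal A^c$ this suffices because $\mu=\mathcal O(k^{-2/3})$. On $\mathcal A$ it suffices because $\pi_k=\beta\log^3k$ and $\beta T+\mu=\mathcal O(\beta\log^2k)$.

Under (5), the event $\mathcal A$ holds and
$$\begin{aligned}e_k={}&q+\frac{q\chi}{\sqrt{2k}}+\Big(\kappa\alpha\|\hat z[k]\|^2-\frac{g^\top\hat z[k]}{\sqrt{k_1}}\Big)+\beta\big(\|M+Jg\|^2-\operatorname{Tr}J\big)\\&+qN\beta^2+k^{-7/10}+\mathcal O(k^{-5/6}\log^3k).\end{aligned}\tag{13}$$
Completing the square shows that the first parenthesis is at least $-\beta\|g\|^2/(\kappa(1+\tau))$, whatever $z[k]$ is. With $\iota=k^{-1/5}$,
$$\begin{aligned}\|M+Jg\|^2-\operatorname{Tr}J&=T+2g^\top(J-I)M+\|Jg\|^2\\&\ge T+\big((1-\iota)^2-\tfrac\tau4\big)\|g\|^2-4\iota^2\|M\|^2/\tau .\end{aligned}$$
The total coefficient of $\beta\|g\|^2$ is $(\frac34+o(1))\tau\ge\tau/2$. Also $\beta\iota^2\|M\|^2/\tau=\mathcal O(k^{-11/15}\log^3k)=o(k^{-7/10})$. This proves the claim.

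*Step 3: Safety.* Lemma 1 gives $\mathbb EY=0$ and $\mathbb E[T\mathbf 1_{\mathcal A}\mu]=0$. We have $\mu=\mathcal O(\beta\log^2k)$ surely. By Cauchy–Schwarz, the terms of $\mathbb E(Y+\mu)^2$ that contain $\chi$ total $\mathcal O(k^{-5/6}\log^2k)$. The moment bounds of Lemma 1 therefore give
$$\mathbb E(Y+\mu)^2\le2N\beta^2+\mathcal O(\beta^2\log k)\,\mathbb E[\|g\|^2\mathbf 1_{\mathcal A}]+o(k^{-7/10}),$$
$$\mathbb E|Y+\mu|^3=\mathcal O(\beta^3\log^6k)=o(k^{-7/10}).$$
For all real $t$, Taylor's theorem gives $\bar\Phi(q+t)\le\delta-\varphi(q)(t-qt^2/2)+|t|^3$. Since $\beta\log k=o(\tau)$,
$$\mathbb E\,\bar\Phi(q+Y+\mu)\le\delta-\big(\tfrac12-o(1)\big)\varphi(q)k^{-7/10}.$$
On $\mathcal G$ we also have $Y+\mu\le1$. Adding $\mathbb P(\mathcal G^c)$ and choosing $k_*$ large yields
$$\mathbb E\,\bar\Phi(\min\{e_k,q+1\})\le\delta.\tag{14}$$
This holds for $k<k_*$ too, and it implies safety.

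*Step 4: Excess.* Assume steady excitation. Since $k_0^{-1/4}\le k^{-0.225}$, both $\hat\Sigma$ and $V[k]/k$ lie within $k^{-0.21}$ of $\Sigma$ except with negligible probability. Let $\mathcal G'$ be the intersection of this event with $\mathcal G$. On $\mathcal G'$, we have $R=\mathcal O(\sqrt{\log k})$ and the data are regular.

By (11) and $\log\det V[k]\le\operatorname{Tr}V[k]$, the estimate $\hat\sigma$ is bounded in every $L^p$. Furthermore, $\|\hat\theta\|$ and $R$ are at most $\sqrt k\,\hat\sigma$, and $\|\hat z[k]\|^2\le k\|z[k]\|^2$. Thus $\|e_k\|_{L^2}=\mathcal O(k)$, and the complement of $\mathcal G'$ contributes $\mathcal O(k^{-4})$ to $\rho_k$.

If $\theta=\theta_0$, then $g=0$. On $\mathcal G'$, formula (5) is used and $e_k>0$. Taking expectations in (13) gives $\rho_k=(1+o(1))N(\alpha+q\beta^2)$, which is (a).

For general $\theta$, on $\mathcal G'$, formula (5) gives $e_k\le q+\mathcal O(\beta\log^2k)(1+\|z[k]\|^2)$ by (13). Formula (6) gives
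$$e_k\le q+\mathcal O(\sqrt{\log k/k})\,\|z[k]\|+q|\chi|/\sqrt{2k}+2\pi_k .$$
These bounds prove (c), with uniform constants by Proposition 2. For fixed $\theta\ne\theta_0$, $\|g\|$ has order $\sqrt k$ on $\mathcal G'$. Then (6) is used with $\pi_k=k^{-1/2}$, which proves (b). ∎

## Appendix VI: Proof of Theorem 4

Use Appendix IV with $\Lambda=I$ and $L=N$. The event $\mathcal G$ does not depend on $v$. Define
$$F(v)=\mathbb E_{\mathbb P}\big[\mathbf 1_{\mathcal G}\,\ell_v\,(\langle e_k\rangle-q)\big],\qquad\ell_0=1 .$$

*Step 1: $F$ rises steeply near zero.* For $v_k=ck^{1-2a}$, apply Proposition 1 to the measures $\ell_{v_k}d\mathbb P$ and $\mathbb Q$, whose likelihood ratio is $\ell'$. By (10),
$$F(v_k)\ge\sqrt c\,k^{-a}\big(\operatorname{Tr}\Gamma_L^{1/2}-o(1)\big).$$
By (8), $F(0)$ is at most a constant times $k^{-a}$. For a large fixed $c$, therefore,
$$F(v_k)-F(0)\ge k^{-a}.\tag{15}$$

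*Step 2: $F$ is controlled by $\bar\rho_k$.* Let $0\le v\le1/20$. By (9), $F(v)$ is the average over $g\sim\mathcal N(0,vI)$ of
$$\mathbb E_{\mathbb P}\big[\mathbf 1_{\mathcal G}\exp(g^\top S-\tfrac12g^\top Jg)(\langle e_k\rangle-q)\big].$$
This quantity is at most $\bar e$ in absolute value, so $\|g\|>k^{\eta/2}$ contributes negligibly. For smaller $g$, system $g$ lies in $\mathcal B$ and $\mathbb P_g(\mathcal G^c)$ is negligible. On $\mathcal G$, the exponential equals $(1+\mathcal O(k^{3\eta-1/2}))\,d\mathbb P_g/d\mathbb P$, and $e_k$ is within $k^{2\eta-1/2}$ of the margin on system $g$. Applying (3) on system $g$ gives
$$|F(v)|\le\bar\rho_k+\mathcal O(k^{3\eta-1/2}).\tag{16}$$

*Step 3: $F$ is nearly a polynomial.* On $\mathcal G$ we have $J\preceq2I$. Thus (9) extends analytically to complex $|v|\le1/10$, with $|\ell_v|\le0.8^{-N/2}\exp(\|S\|^2/16)$. By Lemma 1 for the sums stopped at $2I$, the function $F$ is analytic on this disk and bounded uniformly in $k$. By Cauchy's estimates, its Taylor polynomial $\tilde F$ of degree $D=\lceil2\log_2k\rceil$ is within $\mathcal O(k^{-2})$ of $F$ on $[0,1/20]$.

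Markov's polynomial inequality [20] on this interval states that $\max|\tilde F'|\le40D^2\max|\tilde F|$. Together with (15) and (16), it gives
$$k^{-a}\le40D^2\,ck^{1-2a}\big(\bar\rho_k+\mathcal O(k^{3\eta-1/2})\big)+\mathcal O(k^{-2}).$$
Since $3\eta-1/2<a-1$, the theorem follows. ∎

## Appendix VII: Proof of Theorem 5

For the lower bound, apply Lemma 4 to the nominal controller followed by the filter, with $i=2$, $d=1$, $\omega=\omega[k]$, and $b_k=0$. Changing how $\omega[k]$ is drawn only changes the nominal controller, so safety of the filter supplies the hypothesis. Here $e_k=-u_1[k]\in[0,q+2]$.

Put $\xi=|u_2[k]-\omega|=1-\omega u_2[k]\in[0,2]$. Then
$$\|u[k]-\bar u[k]\|=\sqrt{e_k^2+\xi^2}\ge e_k+\frac{\xi^2}{2q+6}.$$
With $\lambda=(q^2/k)^{1/6}$, Lemma 4 yields
$$\mathbb E\|u[k]-\bar u[k]\|-q\ge\frac\lambda{\sqrt k}-\frac{\lambda^4}{4q}+\mathbb E\Big[\frac{\xi^2}{2q+6}-\frac{\lambda\xi}{\sqrt k}\Big]-o(k^{-2/3}).$$
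The first two terms equal $\frac34q^{1/3}k^{-2/3}$. The expectation is at least $-\mathcal O(\lambda^2/k)$, by completing the square.

For the upper bound, let $u_2[k]$ be $\bar u_2[k]$ clipped to $[-1,1]$. Apply the rule of Section V to the regression $x[k+1]-u_1[k]=\vartheta u_2[k]+w[k]$, with $N=r=s=1$, $\theta_0=0$, and $a=2/3$. Set
$$u_1[k]=-\min\{\max\{b_k,0\},\,q+2\}.$$
This input always lies in $\mathcal U$. Its margin is at least $\min\{b_k-\vartheta u_2[k],\,q+1\}$, so (14) proves safety. Under the stated nominal inputs, $u_2[k]^2=1$, and the regression is steadily excited. Finally, $\|u[k]-\bar u[k]\|\le\max\{b_k,0\}$, and Theorem 3(a) gives the matching bound. ∎
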